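# Population-Preserving Weights for Continuous Treatments: The Minimax Exponent with a Rough Propensity Score and a Known Covariate Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balancing weights usually gain precision by changing the target population. We ask how well the effect of a continuous treatment can be estimated when the population must be kept and the generalized propensity score cannot be learned. The $p$ covariates have a known density. This density and the propensity score are bounded above and away from zero, but need no smoothness. The outcome regression is Hölder of order $b\le1$ in the covariates, with $b<p/2$. When the response is linear in the dose with a covariate-dependent slope, we prove that the minimax rate for the average derivative effect is $n^{-r+o(1)}$, where

$$r=\frac bp+\Big(\frac12-\frac bp\Big)\frac{p/b+3-\sqrt{(p/b+3)^2-8}}{2}.$$

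For nonlinear responses with bounded derivative, the same exponent governs the easiest non-negatively weighted average derivative that preserves the covariate distribution. If the treatment takes finitely many values, the exponent in the linear model is only $b/p$. A continuous treatment is therefore polynomially easier than a binary one in this setting.

Keywords: *Continuous treatment effects; Balancing weights; Minimax rate*

## 1 Introduction

Researchers often summarize the effect of a dose, a price or an exposure by one average slope. When effects are heterogeneous, this requires a choice of whose slopes to average. The whole population is usually the group of interest, but other groups can be easier to study.

The balancing weights literature makes this choice by minimizing asymptotic variance. For binary treatments this leads to overlap weights (Crump et al., 2006; Li et al., 2018). For continuous treatments, Hines et al. (2023) and Yu (2025) show that under homoscedasticity it leads to the coefficient of a partially linear regression (PLR). That coefficient avoids inverse weighting by the generalized propensity score (GPS), but it reweights the population by the conditional variance of the treatment. These results compare variances when the nuisance functions can be estimated accurately. They leave open what it costs to keep the whole population when the GPS cannot be estimated at all.

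Two rates frame this question. With $p$ covariates and an outcome regression of smoothness $b\le1$, matching each unit to its nearest neighbors leaves a bias of order $n^{-b/p}$ (Abadie and Imbens, 2006, treat $b=1$). Inference that conditions on the design cannot do better (Armstrong and Kolesár, 2021). If the effect is constant, one can use only the few unusually close pairs and reach $n^{-2b/(2b+p)}$. This is the rate of Robins et al. (2008, 2009) with the smoothness of the propensity score set to zero. Under heterogeneity, however, the informative close pairs come from a distorted population. For binary treatments and discrete covariates, Zeng et al. (2024) find such a gap: constant and variance-weighted effects admit faster rates than the average treatment effect (ATE).

In this paper, we show that a continuous treatment closes most of this gap, and we find the exponent exactly. Throughout, $b\le1$ and $b<p/2$, the covariate density is known, and both this density and the GPS are bounded above and away from zero.

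First, we determine the minimax exponent for the average derivative effect (ADE) when the response is linear in the dose with a covariate-dependent slope. This parameter is also called the average partial effect (Hirshberg and Wager, 2021; Graham and Pinto, 2022). The exponent lies strictly between the two above, and it involves the root of a quadratic equation. For Lipschitz regressions with three covariates it equals $(5-\sqrt7)/6$. For nonlinear responses, the same exponent is the best attainable over all non-negative derivative weights that preserve the covariate distribution.

Second, we show where the gain comes from. The exponent falls to $b/p$ if the dose is confined to any fixed finite set, and it is at most $b/p$ if the covariate density is unknown and rough. The PLR coefficient is not uniformly consistently estimable in our model, so its ranking against the ADE is reversed.

Finally, we give an estimator that comes arbitrarily close to the exponent without estimating the GPS or the outcome regression. It averages slopes between close pairs. When the two doses in a pair nearly coincide, it passes that pair's weight to a third and more distant unit, and it repeats this at increasing distances.

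Several ingredients are borrowed. Averaging within-group slopes after trimming small changes in the regressor is the method of Graham and Powell (2012) for panel data. Higher-order corrections at several resolutions appear in Robins et al. (2017). Our way of turning product representations of kernels into priors is related to that of Aronow and Lopatto (2026) for variance estimation. Hou and Li (2026) study pointwise effects of binary treatments under rough and uniform designs. To our knowledge, the exponent, the transfer of weight across scales and the matching lower bound are new.

Section 2 sets out the model and the class of weights. Section 3 states the minimax results. Section 4 presents the estimator, Section 5 illustrates the size of the gain, and Section 6 concludes. The Appendices contain the proofs and an extension to unknown smooth covariate densities.

## 2 Balancing Weights That Preserve the Population

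We observe $n$ i.i.d. copies $O_i=(Y_i,D_i,X_i)$ from a distribution $P$, with outcome $Y_i\in\mathbb R$, dose $D_i\in[0,1]$ and covariates $X_i\in[0,1]^p$. Let $\mu(d,x)=\mathbb E[Y_i\mid D_i=d,X_i=x]$, and let $\mu'$ be its derivative in $d$. The GPS $f(d|x)$ is the conditional density of the dose. Distances between covariates are measured in the maximum norm.

### 2.1 Identification and Model

Let $Y_i(d)$ be the potential outcome. Under consistency, unconfoundedness and bounded continuous differentiability of $Y_i(\cdot)$, the statistical estimand

$$\tau_w=\mathbb E[w(D_i,X_i)\mu'(D_i,X_i)]$$

equals the causal parameter $\mathbb E[w(D_i,X_i)Y_i'(D_i)]$ (see Hines et al., 2023; Yu, 2025). We work with $\tau_w$. Fix $L>1$ and $b\in(0,1]$ with $b<p/2$.

**Assumption 1.**

*a. (Covariates) $X_i$ has a known density $\pi$ with $1/L\le\pi\le L$.*

*b. (Overlap) $1/L\le f(d|x)\le L$.*

*c. (Outcome) $\mathbb E[Y_i^2\mid D_i,X_i]\le L$. The function $\mu(\cdot,x)$ is continuously differentiable with $|\mu'|\le L$, and $|\mu(d,x)-\mu(d,x')|\le L\|x-x'\|^b$.*

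Let $\mathcal P$ be the set of distributions satisfying Assumption 1. The GPS need not be continuous in either argument. Let $\mathcal P_{lin}\subset\mathcal P$ be the submodel in which

$$\mu(d,x)=g(x)+\tau(x)d .$$

Its slopes are heterogeneous. For a binary treatment this form is no restriction.

### 2.2 A Class of Population-Preserving Weights

The usual normalization $\mathbb E[w]=1$ lets weight move between covariate values. We rule this out by using the class

$$\mathcal W=\{w:\ w\ge0,\ \mathbb E[w(D_i,X_i)\mid X_i]=1\}.$$

A weight in $\mathcal W$ may favor some doses, but it gives every covariate group its population share. When $\tau_w$ has a balancing weight $\alpha$, so that $\tau_w=\mathbb E[\alpha(D_i,X_i)Y_i]$, the constraints on $\alpha$ are

$$\mathbb E[\alpha\mid X_i]=0,\qquad \mathbb E[\alpha D_i\mid X_i]=1. \tag{1}$$

The class contains the ADE, for which $w=1$. It also contains the estimand $\mathbb E[Cov(D_i,Y_i|X_i)/Var(D_i|X_i)]$ of Hines et al. (2023). In $\mathcal P_{lin}$, every $w\in\mathcal W$ gives the ADE, $\mathbb E[\tau(X_i)]$. The weight of the PLR coefficient

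$$\tau^*=\mathbb E[Cov(D_i,Y_i|X_i)]\,/\,\mathbb E[Var(D_i|X_i)]$$

is generally not in $\mathcal W$.

## 3 Minimax Rates

### 3.1 Optimization Criterion

We optimize over the estimator and the weight together. For $\mathcal Q\subset\mathcal P$, define

$$\mathcal R_n(\mathcal Q)=\inf_{\hat\tau}\ \sup_{P\in\mathcal Q}\Big(\mathbb E_P\inf_{w\in\mathcal W}(\hat\tau-\tau_w)^2\Big)^{1/2}.$$

On $\mathcal P_{lin}$ this is the ordinary minimax root mean squared error for the ADE. On $\mathcal P$, a lower bound for $\mathcal R_n$ covers every rule for choosing $w\in\mathcal W$, including rules that use the outcomes. Our upper bound needs less freedom, since its weight depends only on the tuning parameters and the distribution of $(D_i,X_i)$.

### 3.2 The Minimax Exponent

Put $q=p/b>2$. Let $\rho$ be the smaller root of

$$\rho^2-(q+3)\rho+2=0, \tag{2}$$

and define

$$r=\frac bp+\rho\Big(\frac12-\frac bp\Big).$$

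**Theorem 1** (Minimax Exponent)**.** *Let $0<b\le1$ and $b<p/2$. For every $\pi$ satisfying Assumption 1a, every $\varepsilon>0$ and all sufficiently large $n$,*

$$n^{-r-\varepsilon}\le\mathcal R_n(\mathcal P_{lin})\le\mathcal R_n(\mathcal P)\le n^{-r+\varepsilon}.$$

Equation (2) gives $0<\rho=2/(q+3-\rho)<2/(q+2)$, and therefore

$$\frac bp<r<\frac{2b}{2b+p}.$$

Thus the matching rate is polynomially suboptimal, and the close-pair rate is unattainable. When $b=1$, the exponent is irrational for every $p\ge3$, because $(p+3)^2-8$ is not a perfect square.

### 3.3 When the Setting or the Estimand Changes

The next result shows which features produce the gain.

**Theorem 2.** *Let $0<b\le1$ and $b<p/2$, and consider minimax root mean squared error in $\mathcal P_{lin}$.*

*a. Replace the dose range by a fixed finite set $\mathcal D\subset[0,1]$ with at least two points, and let $f$ be the density with respect to the uniform distribution on $\mathcal D$. The minimax error for $\mathbb E[\tau(X_i)]$ is $n^{-b/p+o(1)}$.*

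*b. Keep the continuous dose, but let $\pi$ be unknown, subject only to $1/L\le\pi\le L$. The minimax error for $\mathbb E[\tau(X_i)]$ is at least $n^{-b/p-o(1)}$.*

*c. In $\mathcal P_{lin}$ itself, the minimax error for $\tau^*$ is bounded away from zero uniformly in $n$.*

Part a includes the binary ATE. Part c does not conflict with the efficiency of the PLR coefficient, which presumes that $\mathbb E[D_i|X_i]$ can be learned. Here it cannot be learned uniformly, and neither can the population that $\tau^*$ describes.

## 4 Estimation and Discussion

### 4.1 The Estimator

Split the sample into groups $I_0,\dots,I_M$, each of size $N=\lfloor n/(M+1)\rfloor$. Stage $j$ uses a dose tolerance $\eta_j\in(0,1)$ and a partition of $[0,1]^p$ into cubes of side $h_j$. Let $B_j(x)$ be the cube containing $x$, and let $\pi(B)$ be the probability of a cube $B$. For $o=(y,d,x)$, define

$$
\begin{aligned}
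S_j(o)&=\frac1N\sum_{i\in I_j}\frac{\mathbb I\{X_i\in B_j(x)\}}{\pi(B_j(x))}\,\mathbb I\{|D_i-d|>\eta_j\}\,\frac{Y_i-y}{D_i-d},\\
U_j(o)&=\frac1N\sum_{i\in I_j}\frac{\mathbb I\{X_i\in B_j(x)\}}{\pi(B_j(x))}\,\mathbb I\{|D_i-d|\le\eta_j\}.
\end{aligned}
$$

Here $S_j$ collects the usable slopes, and $U_j$ measures the weight lost by trimming. The estimator passes the lost weight to the next stage:

$$\hat\tau=\frac1N\sum_{i\in I_0}\sum_{k=1}^M U_1(O_i)\cdots U_{k-1}(O_i)\,S_k(O_i). \tag{3}$$

Define

$$\Delta_k=\prod_{j<k}\eta_j,\qquad V_k=\frac{\Delta_k}{n\,\eta_k\prod_{j\le k}(nh_j^p)}.$$

Up to logarithms and constants, stage $k$ has confounding bias at most $\Delta_kh_k^b$ and variance at most $V_k$. The next lemma equalizes these across stages. We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on $n$ or $P$.

**Lemma 1.** *Let $s_j=(1/2-b/p)\rho^j$ and $t_j=s_j-s_{j+1}$. Then $t_j>2t_{j+1}>0$. If*

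$$\eta_j\asymp n^{-t_j},\qquad nh_j^p\asymp n^{-qs_j} \tag{4}$$

*for all $j\le k$, with $k$ fixed, then $\Delta_kh_k^b\asymp n^{-r}$ and $V_k\asymp n^{-2r}$.*

Given $\varepsilon>0$, fix $R\ge2$ with $s_R\le\varepsilon$ and put $M=R+\lceil1/\varepsilon\rceil$. Use (4) for $j<R$. For $R\le j\le M$, take $\eta_j=n^{-\varepsilon}$ and $nh_j^p\asymp1$.

**Proposition 1.** *Under Assumption 1 and this tuning, for all large $n$ there is a weight $w_n\in\mathcal W$, determined by the tuning and the distribution of $(D_i,X_i)$, such that*

$$\sup_{P\in\mathcal P}\mathbb E(\hat\tau-\tau_{w_n})^2\lesssim n^{-2r+2\varepsilon}\log^2n.$$

*For each such $n$, the estimand $\tau_{w_n}$ has a bounded balancing weight satisfying (1).*

### 4.2 Interpretation

The proof shows that

$$\tau_{w_n}=\mathbb E\left[\frac{\mu(\tilde D_i,X_i)-\mu(D_i,X_i)}{\tilde D_i-D_i}\right], \tag{5}$$

where $\tilde D_i$ is a comparison dose drawn given $(D_i,X_i)$. Each unit contributes, with equal weight, the slope between its own dose and another dose. For a nonlinear response this need not equal the ADE.

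The role of continuity can be read from (3). With a binary treatment, two neighbors have the same treatment with an unknown probability that does not vanish. With a continuous treatment, their doses are within $\eta$ with probability $O(\eta)$, whatever the bounded GPS. Because little weight is lost, it can be restored using worse matches.

Moving to the next stage multiplies the variance bound by $\eta_k^2/(\eta_{k+1}nh_{k+1}^p)$. Setting this factor to one while holding the bias fixed gives a second-order linear recurrence for $s_k$. Its characteristic equation is (2).

## 5 Illustration: The Cost of Keeping the Population

Table 1 evaluates the exponents for Lipschitz regressions. The last column is the close-pair benchmark for a constant effect.

Table 1: Rate Exponents for $b=1$

| Covariates $p$ | Binary ATE, $1/p$ | Continuous ADE, $r$ | Close pairs, $2/(p+2)$ |
|---|---|---|---|
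| 3 | 0.333 | 0.392 | 0.400 |
| 5 | 0.200 | 0.278 | 0.286 |
| 10 | 0.100 | 0.162 | 0.167 |
| 20 | 0.050 | 0.089 | 0.091 |

With ten covariates, error $\delta$ requires about $\delta^{-10}$ observations for a binary treatment and about $\delta^{-6.16}$ for a continuous one. The constant-effect benchmark is $\delta^{-6}$. As $p/b$ grows, the ratio of $r$ to the binary exponent tends to two. These are asymptotic comparisons, and we have not optimized the constants.

## 6 Conclusion

Continuous treatments are commonly regarded as harder than binary ones because their propensity score is a density. With a rough propensity score, a known covariate density and low outcome smoothness, the opposite holds for the average slope. Ties in the dose are rare, so close pairs can be made to represent the whole population at a small cost in rate. Theorem 1 gives the exponent of that cost.

Our results determine the exponent but not the subpolynomial factors. We have not determined the exponent for $b>1$, or for a GPS with some smoothness in the covariates.

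## References

Abadie, A. and G. W. Imbens (2006): "Large sample properties of matching estimators for average treatment effects," *Econometrica*, 74, 235–267.

Armstrong, T. B. and M. Kolesár (2021): "Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness," *Econometrica*, 89, 1141–1177.

Aronow, P. M. and P. Lopatto (2026): "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2006): "Moving the goalposts: Addressing limited overlap in the estimation of average treatment effects by changing the estimand," NBER Technical Working Paper.

Giné, E. and R. Nickl (2016): *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press.

Graham, B. S. and C. C. de X. Pinto (2022): "Semiparametrically efficient estimation of the average linear regression function," *Journal of Econometrics*, 226, 115–138.

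Graham, B. S. and J. L. Powell (2012): "Identification and estimation of average partial effects in 'irregular' correlated random coefficient panel data models," *Econometrica*, 80, 2105–2152.

Hines, O., K. Diaz-Ordaz, and S. Vansteelandt (2023): "Optimally weighted average derivative effects," arXiv:2308.05456.

Hirshberg, D. A. and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49, 3206–3227.

Hou, Y. and Z. Li (2026): "Minimax rates for pointwise CATE estimation: the role of design smoothness," arXiv:2610.18623.

Li, F., K. L. Morgan, and A. M. Zaslavsky (2018): "Balancing covariates via propensity score weighting," *Journal of the American Statistical Association*, 113, 390–400.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2, 335–421.

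Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Robins, J., L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart (2017): "Minimax estimation of a functional on a structured high-dimensional model," *Annals of Statistics*, 45, 1951–1987.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.

Yu, F. (2025): "Generalized propensity score weighting for continuous treatments," working paper, University of Sydney.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024): "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.

## A Appendix: Proofs

Constants may depend on $p,b,L$ and on the fixed quantities $\varepsilon,R,M$. All statements are for large $n$.

**Proof of Lemma 1.** The polynomial in (2) equals $2$ at zero and $3/4-q/2<0$ at $1/2$. Hence $0<\rho<1/2$, and $t_{j+1}=\rho t_j$ gives the first claim.

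By (4), $\Delta_k\asymp n^{-s_1+s_k}$ and $h_k^b\asymp n^{-1/q-s_k}$. Their product has exponent $-1/q-s_1=-r$.

Equation (2) gives $q+1-\rho=2/\rho-2$. The exponent of $V_1$ is therefore

$$-1+t_1+qs_1=-1+s_1(2/\rho-2)=-2/q-2s_1=-2r.$$

The ratio $V_{k+1}/V_k=\eta_k^2/(\eta_{k+1}nh_{k+1}^p)$ has exponent

$$-2t_k+t_{k+1}+qs_{k+1}=-s_k\{\rho^2-(q+3)\rho+2\}=0.\qquad\square$$

**Proof of Proposition 1.** We construct the estimand and then bound the bias and variance.

*The estimand.* Let $f_j(\cdot|x)$ be the density of $D$ given $X\in B_j(x)$, so that $f_j\le L$. Put

$$m_j(d,x)=\int_{|t-d|\le\eta_j}f_j(t|x)\,dt\le2L\eta_j,$$

$$Q(t|d,x)=\sum_{k=1}^M\Big(\prod_{j<k}m_j(d,x)\Big)\mathbb I\{|t-d|>\eta_k\}f_k(t|x).$$

The integral of $Q$ in $t$ telescopes to $1-\prod_{j\le M}m_j=1-O(n^{-1})$. Normalize $Q$ to a density $\bar Q$, and draw $\tilde D$ from $\bar Q(\cdot|D,X)$. Define

$$w_n(t,x)=\frac1{f(t|x)}\,\mathbb E\left[\frac{\mathbb I\{t\text{ lies between }D\text{ and }\tilde D\}}{|\tilde D-D|}\,\Big|\,X=x\right].$$

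Then $w_n\ge0$ and $\int w_n(t,x)f(t|x)\,dt=1$. The fundamental theorem of calculus gives (5). The balancing weight is

$$\alpha_n(t,x)=\frac1{f(t|x)}\int\frac{f(u|x)\bar Q(t|u,x)+f(t|x)\bar Q(u|t,x)}{t-u}\,du .$$

It is bounded because the numerator is bounded and vanishes for $|t-u|\le\min_k\eta_k$. It represents the right side of (5) conditionally on $X$, for any bounded $\mu$. Taking $\mu=1$ and $\mu=d$ gives (1).

*Bias.* Given an observation $O=(Y,D,X)$ from $I_0$, the stages are independent and $\mathbb E[U_j(O)|O]=m_j(D,X)$. Also,

$$\mathbb E[S_k(O)|D,X]=\mathbb E\left[\mathbb I\{|D'-D|>\eta_k\}\frac{\mu(D',X')-\mu(D,X)}{D'-D}\,\Big|\,D,X\right],$$

where $(D',X')$ is a new draw conditioned on $X'\in B_k(X)$. Replacing $\mu(D',X')$ by $\mu(D',X)$ changes this by at most $2L^2h_k^b\log(1/\eta_k)$. After the replacement, the sum over stages integrates the slope in (5) against $Q$. That slope is bounded by $L$, so

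$$|\mathbb E\hat\tau-\tau_{w_n}|\lesssim n^{-1}+\log n\sum_{k\le M}\Delta_kh_k^b .$$

For $k<R$, Lemma 1 applies. For $k\ge R$, we have $\Delta_kh_k^b\lesssim n^{-s_1+s_R-b/p}\le n^{-r+\varepsilon}$.

*Variance.* The $k$th term of (3), denoted $T_k$, averages a kernel

$$\Psi=\sigma_k(O_0,O_k)\prod_{j<k}a_j(O_0,O_j)$$

over all choices of one observation $O_j$ from each group $I_j$, $0\le j\le k$. Here $a_j$ and $\sigma_k$ are the summands of $U_j$ and $S_k$. Assumption 1 gives

$$
\begin{aligned}
\mathbb E[a_j|O_0]&\lesssim\eta_j, &\mathbb E[a_j^2|O_0]&\lesssim\eta_j/h_j^p,\\
\mathbb E[|\sigma_k|\,|O_0]&\lesssim(1+|Y_0|)\log n, &\mathbb E[\sigma_k^2|O_0]&\lesssim(1+Y_0^2)/(\eta_kh_k^p).
\end{aligned}
$$

By the Hoeffding decomposition, $Var(T_k)\le\sum_Av_A$. The sum is over nonempty $A\subset\{0,\dots,k\}$, and $v_A=N^{-|A|}\mathbb E[\mathbb E(\Psi|O_A)^2]$.

For sets containing $0$, conditional independence gives

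$$\sum_{A\ni0}v_A\lesssim\frac1n\Big(\log^2n+\frac1{\eta_knh_k^p}\Big)\prod_{j<k}\Big(\eta_j^2+\frac{\eta_j}{nh_j^p}\Big)\lesssim V_k\log^2n,$$

since $\eta_j\le1$ and $nh_j^p\lesssim1$.

If $0\notin A$, choose $j\in A$. Then $\mathbb E(\Psi|O_{A\cup\{0\}})$ vanishes unless $X_0\in B_j(X_j)$. Given $O_A$, this event has probability $O(h_j^p)=O(1/n)$. The Cauchy–Schwarz inequality yields $v_A\lesssim v_{A\cup\{0\}}$.

Lemma 1 gives $V_k\asymp n^{-2r}$ for $k<R$. The formula for $V_{k+1}/V_k$ gives $V_R\lesssim n^{-2r+\varepsilon}$, and $V_{k+1}\lesssim V_k$ for $k\ge R$. Summing the $M$ terms completes the proof. $\square$

**A lemma for the lower bounds.** Let $\lambda$ be the uniform distribution on the dose set, write $z=(d,x)$, and put $\nu=\lambda\otimes\pi$. Partition $[0,1]^p$ into cubes $B$ of side $H$. Let $\nu_B$ be the restriction of $\nu$ to $\{x\in B\}$.

A function of $(z;z_1,\dots,z_k)$, with all covariates in $B$, is called *admissible* if it equals

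$$C\,\mathbb E[\psi(z)u_1(z_1)\cdots u_k(z_k)]$$

for a constant $C$ not depending on $n$ or $B$, and for random functions with two properties:

- $\psi(d,x)=\psi_0(x)+\psi_1(x)d$, where $\psi_0$ and $\psi_1$ vanish on $\partial B$ and have $b$-Hölder constant at most one.
- $|u_i|\le1$ and $\int u_i\,d\nu_B=0$.

Mixing shows that the sum of a fixed number of admissible functions is admissible. We write $\partial$ for the slope in the dose of the first argument $z$.

**Lemma A.1.** *Suppose $nH^p\lesssim n^{-\vartheta}$ with $\vartheta>0$. Fix an integer $M>1/\vartheta$ and $c_0\in(0,1/2]$. For each cube, let $\mu_0,\dots,\mu_M$ be admissible, with $\mu_k$ symmetric in $z_1,\dots,z_k$. Put*

$$\ell_k(z_1,\dots,z_k)=\mu_{k-1}(z_k;z_1,\dots,z_{k-1})+\mu_k(z_k;z_1,\dots,z_k).$$

*Suppose that, for some $\delta\ge n^{-1/2}$,*

$$\sum_B\sum_{k=1}^Mn^k\int\ell_k^2\,d\nu_B^k\to0,\qquad \sum_B\int\{\partial\mu_0(z)+\partial\mu_1(z;z)\}\,d\nu_B\gtrsim\delta. \tag{A.1}$$

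*Consider the distributions with density*

$$\tfrac12\{1+\xi(z)\}\{1+3y\mu(z)\},\qquad y\in[-1,1], \tag{A.2}$$

*with respect to $\nu\otimes dy$, where $|\xi|\le c_0$, $|\mu|\le1/6$, and $\mu$ is affine in $d$ and satisfies Assumption 1c. Over these distributions, the minimax error for the ADE is $\gtrsim\delta$.*

*If every $u_i$ has $\lambda$-integral zero for each $x$, only distributions with covariate density $\pi$ are needed.*

Under (A.2) the outcome regression is $\mu$. The quantile transform supplies unconfounded potential outcomes that are smooth in the dose.

**Proof of Lemma A.1.** We use two fuzzy hypotheses (Tsybakov, 2009).

*The priors.* Let $G$ be a polynomial with $\mathbb E[G(\theta)\theta^j]=\mathbb I\{j=1\}$ for $0\le j\le M$, where $\theta$ is uniform on $[-1,1]$. It exists because the Gram matrix of the monomials is invertible. Let $\zeta$ be $\|G\|_\infty$ times a draw from the density $(1+G/\|G\|_\infty)/2$ on $[-1,1]$. Then $\zeta$ is bounded, $\mathbb E\zeta=1$, and $\mathbb E\zeta^j=0$ for odd $j$ with $3\le j\le M$.

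Within a cube, draw $k$ uniformly from $\{0,\dots,M\}$. Then draw $(\psi,u_1,\dots,u_k)$ from the representation of $\mu_k$, whose constant we call $C_k$. With independent $\zeta$ and independent uniform $\theta_1,\dots,\theta_k$, set

$$\xi=\frac{c_0}M\sum_{i=1}^k\theta_iu_i,\qquad \mu=c\,\frac{(M+1)C_k}{k!}\Big(\frac M{c_0}\Big)^k\zeta\,\psi\prod_{i=1}^kG(\theta_i).$$

Choose the constant $c>0$ so small that both coefficients of $\mu$ have Hölder constant at most $1/12$.

Expand a product of $j\le M$ values of $\xi$. After multiplication by $\prod_iG(\theta_i)$, a term has nonzero expectation only if each $\theta_i$ appears exactly once. This forces $j=k$ and leaves $k!$ terms. By the symmetry of $\mu_j$,

$$\mathbb E[\mu(z)\xi(z_1)\cdots\xi(z_j)]=c\,\mu_j(z;z_1,\dots,z_j),\qquad0\le j\le M. \tag{A.3}$$

Make these draws independently across cubes, and call the resulting prior $\Pi_+$. Obtain $\Pi_-$ by changing the sign of $\mu$. The coefficients of $\mu$ vanish on cube boundaries, so joining the cubes at most doubles their Hölder constants. Thus $|\mu|\le1/6$ and Assumption 1c holds. The last assertion of the lemma is immediate from the form of $\xi$.

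*The mixtures are close.* Since $\int\xi\,d\nu_B=0$, the cube labels of the observations have the same law for every parameter value. Conditional on the labels, the data in different cubes are independent under each mixture.

Suppose a cube contains $m\le M$ observations. Relative to independent draws from $\nu_B/\pi(B)$ with uniform outcomes, their densities are

$$\mathcal L_\pm=\mathbb E\prod_{i\le m}\{1+\xi(z_i)\}\{1\pm3y_i\mu(z_i)\}\ge4^{-M}.$$

Terms of even degree in $\mu$ cancel in the difference. Terms of odd degree at least three vanish because of $\zeta$. By (A.3),

$$\mathcal L_+-\mathcal L_-=6c\sum_{j\le m}y_j\sum_{S\subset\{1,\dots,m\}\setminus\{j\}}\ell_{|S|+1}(z_S,z_j).$$

The squared Hellinger distance in this cube is therefore $\lesssim\sum_{k\le m}\pi(B)^{-k}\int\ell_k^2\,d\nu_B^k$. If $m>M$, we bound it by $2$.

A cube contains at least $k$ observations with probability at most $(n\pi(B))^k$. Squared Hellinger distance is subadditive over independent cubes. Averaging over the labels bounds the squared distance between the two mixtures by a constant times

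$$\sum_B\sum_{k\le M}n^k\int\ell_k^2\,d\nu_B^k+\sum_B(n\pi(B))^{M+1}.$$

The first term vanishes by (A.1). The second is $O(n^{1-M\vartheta})=o(1)$.

*The effects are separated.* The ADE equals $\sum_B\int\mu'(1+\xi)\,d\nu_B$. By (A.1) and (A.3), its mean under $\Pi_+$ is at least $2c_1\delta$ for some $c_1>0$. The summands are independent and $O(H^p)$, so its variance is $O(H^p)=o(\delta^2)$.

With probability tending to one, the ADE thus exceeds $c_1\delta$ under $\Pi_+$ and is below $-c_1\delta$ under $\Pi_-$. The sign of any estimator is a test whose two error probabilities sum to at least $1-o(1)$. Under one of the priors, the estimator errs by at least $c_1\delta$ with probability at least $1/2-o(1)$. $\square$

**Proof of Theorem 1.** The upper bound is Proposition 1, applied with $\varepsilon/2$. The middle inequality holds because $\mathcal P_{lin}\subset\mathcal P$. It remains to prove the lower bound.

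*Scales.* Fix $R\ge2$ with $t_R<\min(\varepsilon,1/2-r)$. Choose $\eta_j$ and $h_j$ as in (4) for all $j\le R$, with each $1/\eta_j$ a power of two and $1/h_R$ an integer. By Lemma 1,

$$\eta_j\le\eta_{j+1}^2,\qquad h_j\le h_{j+1}/2\qquad(j<R). \tag{A.4}$$

Set $H=h_R$, $\vartheta=qs_R$ and $\delta=n^{-r-t_R}$. Fix $M>\max(R,1/\vartheta)$ and $c_0\le\min(1/2,1-1/L)$.

*The kernels.* Let $\varphi:\mathbb R^p\to[0,1]$ be smooth and even, equal to one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Put $\varphi_j(x)=\varphi(x/h_j)$. In a cube $B$, put $\chi(x)=\mathrm{dist}(x,\partial B)/H$.

Let $e_j(d,d')$ equal $1/\eta_j$ if $d$ and $d'$ lie in the same dyadic interval of length $\eta_j$, and zero otherwise. Define

$$\Phi_k=\prod_{j<k}\varphi_j(x_{j+1}-x_1),\qquad\kappa_k=\prod_{j<k}e_j(d_1,d_{j+1}),\qquad F_k=(d-d_1)\kappa_k.$$

Let $E_i$ denote integration in $d_i$, and let $\mathcal C_k=\prod_{i\le k}(1-E_i)$. These operators treat $d$ as a separate variable. Any substitution $d=d_i$ is made after they have been applied. For $1\le k\le R$, set

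$$A_k(z;z_1,\dots,z_k)=\delta\,\chi(x)\,\varphi_k(x-x_1)\,\Phi_k\,\mathcal C_kF_k.$$

We apply Lemma A.1 with

$$\mu_0=\delta\chi(x)(d-\tfrac12),\qquad\mu_1=A_1,\qquad\mu_k=\frac12\sum_\varsigma A_k(z;z_{\varsigma(1)},\dots,z_{\varsigma(k)})\quad(2\le k\le R),$$

where $\varsigma$ ranges over permutations. Put $\mu_k=0$ for $k>R$.

*Admissibility.* Assigning independent random signs to the dyadic intervals gives $\eta_je_j(d,d')=\mathbb E[\epsilon_j(d)\epsilon_j(d')]$.

By Fourier inversion, $\varphi(x)=\int\tilde\varphi(\omega)\cos(\omega\cdot x)\,d\omega$, where $\tilde\varphi$ is real and decreases rapidly. Draw $\omega$ with density proportional to $|\tilde\varphi(\omega)|(1+\|\omega\|_1)$, and draw $\theta$ uniformly from $[0,2\pi]$. Then $\varphi_j(x-x')$ is a constant multiple of

$$\mathbb E\left[\frac{\mathrm{sign}\,\tilde\varphi(\omega)\,\cos(\omega\cdot x/h_j+\theta)}{1+\|\omega\|_1}\cdot\cos(\omega\cdot x'/h_j+\theta)\right].$$

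Both factors are bounded by one. The first, denoted $v_j(x)$, has Lipschitz constant at most $1/h_j$.

Multiply independent copies of these representations, and split $d-d_1$ into its two terms. This writes $A_k$ as a sum of two expected products of functions of the separate arguments. The factors in $z_1,\dots,z_k$ are bounded, and $\mathcal C_k$ centers each of them in its dose for every covariate value. Up to a constant, the factor in $z$ is $(\delta/\Delta_k)\chi(x)v_k(x)$, multiplied by $1$ or by $d$.

The function $\chi v_k$ is bounded, vanishes on $\partial B$, and has Lipschitz constant $O(1/h_k)$. Its Hölder constant is therefore $O(h_k^{-b})$. Lemma 1 gives $\delta/\Delta_k\lesssim h_k^b$, so $A_k$ is admissible. So is $\mu_0$, since $\delta\lesssim H^b$. The resulting distributions have covariate density $\pi$ and belong to $\mathcal P_{lin}$.

*Separation.* Since $\mathcal C_1F_1=\frac12-d_1$, we have $\partial\mu_1=0$. Also $\partial\mu_0=\delta\chi$, which gives the second condition in (A.1).

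*The first two residuals.* Directly, $\ell_1=0$. Write $\bar d_i$ for the midpoint of the dyadic interval of length $\eta_1$ containing $d_i$. Then

$$\mathcal C_2F_2=(d-d_1)e_1(d_1,d_2)+d_1+\bar d_2-d-\tfrac12.$$

At $d=d_2$, both this expression and its version with $d_1$ and $d_2$ exchanged equal $d_1-\frac12+O(\eta_1e_1+\eta_1)$. The leading term cancels against $\mu_1(z_2;z_1)$, because $\varphi_1$ is even and $\varphi_2=1$ on its support. Let $\|\cdot\|_2$ be the $L_2$ norm in the doses, with covariates held fixed. We obtain

$$\|\ell_2\|_2^2\lesssim\delta^2\Phi_2^2\,\eta_1. \tag{A.5}$$

*The residuals of orders $3$ to $R$.* For $k\ge2$, the following facts hold.

(i) $\|\kappa_k\|_2^2=1/\Delta_k$.

(ii) For $i\le k$, $\|E_i\kappa_k\|_2^2=\eta_{\max(i-1,1)}/\Delta_k$. For $i\ge2$, integration removes the factor $e_{i-1}$. The case $i=1$ follows from the case $i=2$, because the dyadic partitions are nested and so $\kappa_k$ is symmetric in $d_1$ and $d_2$.

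(iii) If $d=d_i$ for some $i\le k$, then $|F_k|\le\eta_{k-1}\kappa_k$.

(iv) Write $E_S=\prod_{i\in S}E_i$. For every $d\in[0,1]$, we have $|E_SF_k|\le E_S\kappa_k$. Moreover $\|E_S\kappa_k\|_2\le\|E_i\kappa_k\|_2$ for $i\in S$.

Now let $3\le k\le R$ and expand $\mathcal C_{k-1}=\sum_S(-1)^{|S|}E_S$. Use (i) and (iii) for the empty set, and (ii) and (iv) for the other sets. Together with (A.4), this gives

$$\big\|(\mathcal C_{k-1}F_k)|_{d=d_i}\big\|_2^2\lesssim\frac{\eta_{k-1}^2+\eta_{k-2}}{\Delta_k}\lesssim\frac{\eta_{k-1}}{\Delta_{k-1}}\qquad(i\le k), \tag{A.6}$$

$$\big\|(\mathcal C_{k-1}F_{k-1})|_{d=d_i}\big\|_2^2\lesssim\frac{\eta_{k-2}}{\Delta_{k-1}}\le\frac{\eta_{k-1}}{\Delta_{k-1}}\qquad(i<k). \tag{A.7}$$

Since $E_kF_k=F_{k-1}$, we have

$$\mathcal C_kF_k=\mathcal C_{k-1}F_k-\mathcal C_{k-1}F_{k-1}. \tag{A.8}$$

By (A.4), $\varphi_k(x_i-x_1)=1$ on the support of $\Phi_k$, for every $i\le k$. Also $\varphi_{k-1}(x_k-x_1)\Phi_{k-1}=\Phi_k$. Hence

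$$A_{k-1}(z_k;z_1,\dots,z_{k-1})+A_k(z_k;z_1,\dots,z_k)=\delta\chi(x_k)\Phi_k\,(\mathcal C_{k-1}F_k)|_{d=d_k},$$

$$A_k(z_i;z_1,\dots,z_k)=\delta\chi(x_i)\Phi_k\,(\mathcal C_{k-1}F_k-\mathcal C_{k-1}F_{k-1})|_{d=d_i}\qquad(i<k).$$

In $\ell_k$, pair each term of $\mu_{k-1}$ with the term of $\mu_k$ that uses the same ordering and places $z_k$ last. After relabeling, each pair has the first form above, and each remaining term has the second form.

We also have $\sum_B\int_{B^k}\Phi_k^2\,d\pi^k\lesssim\prod_{j<k}h_j^p$. Thus (A.5), (A.6) and (A.7) give, for $2\le k\le R$,

$$\sum_Bn^k\int\ell_k^2\,d\nu_B^k\lesssim n\delta^2\frac{\eta_{k-1}}{\Delta_{k-1}}\prod_{j<k}(nh_j^p)=\frac{\delta^2}{V_{k-1}}\asymp n^{-2t_R}.$$

*The last residual.* We have $\ell_{R+1}=\mu_R(z_{R+1};z_1,\dots,z_R)$. For each fixed $d$, $\mathcal C_R$ is an orthogonal projection, so $\|\mathcal C_RF_R\|_2^2\le1/\Delta_R$. Therefore

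$$\sum_Bn^{R+1}\int\ell_{R+1}^2\,d\nu_B^{R+1}\lesssim\frac{n\delta^2}{\Delta_R}\prod_{j\le R}(nh_j^p)=\frac{\delta^2}{\eta_RV_R}\asymp n^{-t_R}.$$

All later residuals vanish, so (A.1) holds. Lemma A.1 gives $\mathcal R_n(\mathcal P_{lin})\gtrsim n^{-r-t_R}$. Since $t_R<\varepsilon$, the proof is complete. $\square$

**Proof of Theorem 2.** For the lower bounds in a and b, take $nH^p\asymp n^{-\vartheta}$ and $\delta=H^b$, with $\vartheta>0$ arbitrarily small. Then $\delta\ge n^{-1/2}$. Choose $c_0$ small enough for the bounds on the covariate density and the GPS to hold.

*Part a.* Let $J=|\mathcal D|$. Put $F_0=d-\int t\,d\lambda(t)$, and for $k\ge1$ put

$$F_k=(d-d_1)J^{k-1}\mathbb I\{d_1=\dots=d_k\}.$$

Take $\mu_k=\delta\chi(x)\mathcal C_kF_k$, with integration against $\lambda$. These kernels are symmetric. They are admissible because they are finite sums of products centered in each dose.

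Again $E_kF_k=F_{k-1}$, so (A.8) gives $\ell_k=\delta\chi(x_k)(\mathcal C_{k-1}F_k)|_{d=d_k}$. The operator $\mathcal C_{k-1}$ does not act on $d_k$, and $F_k$ vanishes identically at $d=d_k$. Hence every $\ell_k$ is zero. Since $\partial\mu_0=\delta\chi$ and $\partial\mu_1=0$, Lemma A.1 gives the lower bound.

For the upper bound, use cubes of side $h$ with $nh^p\asymp n^\vartheta$. In each cube, compute the slope between the first observation at the smallest dose and the first at the largest. Use zero if either is missing, which has probability at most $2e^{-cn^\vartheta}$. Average these slopes with weights $\pi(B)$.

Conditional on doses and covariates, each available slope has bias $O(h^b)$ for the mean of $\tau$ over its cube. The conditional variance of the average is $O(h^p)$. The error is thus $O(h^b)=O(n^{-(1-\vartheta)b/p})$.

*Part b.* Use the uniform density as the reference $\pi$. In each cube, let $a(x)=1$ on the left half and $a(x)=-1$ on the right half. Let $\chi(x)$ now be the distance from $x$ to the complement of the left half, divided by $H$. Take $\mu_0=0$ and

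$$\mu_k=\delta\chi(x)\sum_{i\le k}\{(d-\tfrac12)a(x_i)-(d_i-\tfrac12)\}\prod_{j\le k,\,j\ne i}\{-a(x_j)\}.$$

These kernels are symmetric and admissible, because $a(x)$ and $d-\frac12$ integrate to zero under $\nu_B$.

If $\chi(x_k)\ne0$, then $a(x_k)=1$. In $\mu_k(z_k;z_1,\dots,z_k)$ the term $i=k$ then vanishes, and the other terms sum to $-\mu_{k-1}(z_k;z_1,\dots,z_{k-1})$. Hence $\ell_k=0$. Since $\partial\mu_1(z;z)=\delta\chi(x)$, Lemma A.1 applies.

*Part c.* Use (A.2) with $\mu(d,x)=x^{(1)}d/6$, where $x^{(1)}$ is the first covariate. Compare $\xi=0$ with

$$\xi(d,x)=c_0\epsilon_B(2d-1)\mathbb I\{x^{(1)}>1/2\},\qquad x\in B,$$

where the $\epsilon_B$ are independent random signs on cubes of side $H$.

For every choice of signs, $Var(D|X)$ falls from $1/12$ to $1/12-c_0^2/36$ on $\{x^{(1)}>1/2\}$ and is unchanged elsewhere. Here $\tau^*$ is the mean of $X^{(1)}/6$ weighted by $Var(D|X)$. It therefore falls by a positive amount that does not depend on $H$ or $n$.

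Conditional on the covariates, the mixture equals the distribution with $\xi=0$ unless two observations share a cube. That event has probability $O(n^2H^p)$. Letting $H\to0$ for each $n$ proves the claim. $\square$

## B Appendix: Extra Results

The covariate density can be estimated if it is smooth enough.

**Corollary 1** (Estimated Covariate Density)**.** *Suppose $\pi$ is unknown and ranges over a class of densities between $1/L$ and $L$. Suppose some estimator satisfies $\mathbb E\|\hat\pi-\pi\|_\infty^2\lesssim n^{-2r}$ uniformly over this class. Then Theorem 1 continues to hold.*

The condition holds for a Hölder ball of order $\gamma$ with $\gamma/(2\gamma+p)>r$, since the uniform rate of density estimation is $(\log n/n)^{\gamma/(2\gamma+p)}$ (see Giné and Nickl, 2016).

**Proof of Corollary 1.** Compute $\hat\pi$ from one additional group of observations, clip it to $[1/L,L]$, and use its integrals over cubes in (3).

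Conditional on $\hat\pi$, each summand of $S_j$ and $U_j$ is multiplied by $\pi(B)/\hat\pi(B)$. This factor is bounded and equals $1+O(\|\hat\pi-\pi\|_\infty)$. The variance bounds in the proof of Proposition 1 are therefore unchanged. Since $\mathbb E|\Psi|\lesssim\log n$, the conditional mean changes by $O(\|\hat\pi-\pi\|_\infty\log n)$. This proves the upper bound.

The lower bound holds at any fixed member of the class. $\square$
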